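\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PX}{\mathbb{P}_X}
\newcommand{\PW}{\mathbb{P}_W}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{\bf\Large Return sets for serially dependent extremes: existence, a directional extremal index and distribution-free inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A return set in geometric extremes is the complement of a starshaped set, chosen so that exceedances have a given return period and a given distribution $\mu$ of directions. The existing construction uses the law of a single observation. Under serial dependence it need not give the intended waiting time or direction for the first exceedance, and directions cannot be corrected separately, because one storm may pass through many of them. We solve this inverse problem for stationary sequences in $\RR^d$ whose radius is continuously distributed given the direction, and for every $\mu$ equivalent to the law of the direction. Suppose that the strong mixing coefficients are summable and that the joint laws satisfy a positivity condition. Then, for each $T>1$, exactly one return set has mean waiting time $T$ and a first exceedance direction distributed in proportion to $\mu$, apart from a possible deficit on rays where every observation is an exceedance. The deficit vanishes as $T\to\infty$. Under tail process and anti-clustering conditions, these sets are asymptotically those of the independent case with $T$ replaced by $T\theta_\mu(w)$ in direction $w$. The \emph{directional extremal index} $\theta_\mu$ is determined by an explicit nonlinear equation, and it is free of $\mu$ if and only if extremes do not change direction within a cluster. Finally, from independent blocks of data with arbitrary internal dependence, a matching algorithm produces a set whose exceedance probability is bounded by a beta variable, with equality whenever the algorithm fills its directional quotas.
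\end{abstract}

\section{Introduction}

A structure fails the first time that its environment leaves the region for which it was designed. The quantities that matter are therefore how long this takes and which combination of variables is responsible. For a sequence $(X_t)$ in $\RR^d$, with radii $R_t=\lVert X_t\rVert$ and directions $W_t=X_t/R_t$, and for a set $B$ of extreme conditions, these quantities are
\[
\tau_B=\inf\{t\geq1: X_t\in B\}\qquad\text{and}\qquad W_{\tau_B}.
\]

Papastathopoulos et al.\ (2023) introduced return sets as a multivariate version of return levels. Given a period $T$ and a probability measure $\mu$ on the sphere, they take $B=\{rw:r>r_B(w)\}$ with
\begin{equation}\label{eq:marginal}
\PR\{R_0>r_B(w)\mid W_0=w\}=\frac1T\,\frac{d\mu}{d\PW}(w),
\end{equation}
where $\PW$ is the law of $W_0$. The choice $\mu=\PW$ gives the complement of their quantile set, and uniform $\mu$ gives their isotropic return set. They show that these sets supply the norming functions of a Poisson limit, and extrapolate them with radial generalised Pareto distributions. We call the solution of \eqref{eq:marginal} the \emph{marginal} return set. For independent observations it satisfies
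\begin{equation}\label{eq:goal}
\EE\,\tau_B=T\qquad\text{and}\qquad W_{\tau_B}\sim\mu,
\end{equation}
which gives $T$ and $\mu$ their meaning as statements about risk. River flows and sea states are serially dependent, however, and then both parts of \eqref{eq:goal} can fail. Mackay et al.\ (2021) document the effect of serial correlation on estimates of extreme conditions.

For one upper tail, the remedy is to multiply $T$ by the extremal index (Leadbetter 1983, O'Brien 1987). The multivariate extremal index (Nandagopalan 1994) and cluster point process limits (Davis and Hsing 1995, Basrak and Segers 2009, and recently Corveddu 2026, Forster and Oesting 2026) describe the exceedances of \emph{given} thresholds. Problem \eqref{eq:goal} runs the other way. Its unknown is a function on the sphere, and it is nonlocal: moving the boundary inwards in one direction intercepts storms that would have entered $B$ elsewhere. Dependence across directions is familiar from work on winds, currents and waves (Coles and Walshaw 1994, Robinson and Tawn 1997, Forristall 2004), but we know of no earlier result on whether \eqref{eq:goal} can be solved for dependent sequences.

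In this paper we solve it, for any $d$ and any $\mu$ equivalent to $\PW$, when the radius is continuously distributed given the direction. One qualification is needed, as it already is for independent data and small $T$: a direction may receive too few first exceedances even when its whole ray is placed in $B$. With that allowance, Theorem~\ref{thm:mean} gives existence and uniqueness for every $T>1$, under summable strong mixing and a positivity condition. It also gives conditions under which \eqref{eq:goal} holds exactly. No assumption on the tails is needed. When there is a tail process and clusters are short, Theorem~\ref{thm:index} identifies the solution as $T\to\infty$. It is given by \eqref{eq:marginal} with $T\theta_\mu(w)$ in place of $T$, which extends the extremal index correction from return levels to return sets. Theorem~\ref{thm:est} gives an estimator with finite-sample guarantees that do not depend on the law of the data within independent blocks.

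Several ingredients have a history. The comparison in Lemma~\ref{lem:comp} is the argument that Loynes (1970) used for the uniqueness of Root's barrier. Prescribing one coordinate of an exit point also appears, for planar Brownian motion, in Gross (2019). With a finite horizon and finitely many directions, each visited at most once, our problem is that of finding the cutoffs of a stable matching: storms rank directions by time of visit, and directions rank storms by radius. In that case Theorem~\ref{thm:horizon} is essentially due to Gale and Shapley (1962) and Azevedo and Leshno (2016), and our estimator is a form of deferred acceptance. Its beta law rests on the statistically equivalent blocks of Tukey (1947) and Fraser (1951).

Section~\ref{sec:theory} constructs the sets, derives their limit and gives two examples. Section~\ref{sec:inference} treats estimation, and Section~\ref{sec:discussion} discusses what remains open. Proofs are collected in the Appendix.

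\section{Theory}\label{sec:theory}

\subsection{Notation and background}

\textit{The sequence.} Throughout this section, $(X_t)_{t\in\mathbb Z}$ is strictly stationary in $\RR^d\setminus\{0\}$ with marginal law $\PX$, and the conditional distribution function $F(\cdot\mid w)$ of $R_0$ given $W_0=w$ is continuous. Hence
\[
U_t=1-F(R_t\mid W_t)
\]
is uniform on $(0,1)$ and independent of $W_t$. The strong mixing coefficient $\alpha(\ell)$ is the supremum of $|\PR(E\cap E')-\PR(E)\PR(E')|$ over $E\in\sigma(X_t:t\leq0)$ and $E'\in\sigma(X_t:t\geq\ell)$.

\textit{Measures on the sphere.} The probability measure $\mu$ has the same null sets as $\PW$, and $m=d\mu/d\PW$. Statements about directions hold up to these null sets. The norm of $L^1(\PW)$ is $\lVert\cdot\rVert_1$. Convergence of measures on $\Sd$ always means convergence in the distance $\sup_A|\nu(A)-\nu'(A)|$.

\textit{Return sets.} A return set is a set $B=\{rw:w\in\Sd,\ r>r_B(w)\}$ with $r_B:\Sd\to[0,\infty]$ Borel. Sets that differ by a $\PX$-null set are identified. The \emph{tail function} of $B$ is $u(w)=1-F\{r_B(w)\mid w\}$, so that $X_t\in B$ if and only if $U_t<u(W_t)$, almost surely. For any Borel $u\geq0$, we write $B[u]$ for the return set with tail function $\min(u,1)$. The marginal return set is $B[m/T]$. A direction is \emph{saturated} if the tail function equals one there. The \emph{entrance measure} of $B$ at horizon $N\in\{1,2,\dots,\infty\}$ is
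\[
\nu_B^N(A)=\PR(\tau_B<\infty,\ \tau_B\leq N,\ W_{\tau_B}\in A).
\]
If $B$ and $B'$ have tail functions $u$ and $u'$, a union bound gives
\begin{equation}\label{eq:lip}
\sup_A|\nu_B^N(A)-\nu_{B'}^N(A)|\leq N\,\PX(B\triangle B')=N\lVert u-u'\rVert_1 .
\end{equation}

\subsection{Return sets for a fixed period of exposure}

\begin{definition}
A return set $B$ is \emph{balanced} at horizon $N$ and level $c>0$ if $\nu_B^N\leq c\mu$, with equality on the set of unsaturated directions.
\end{definition}

Thus each direction uses its whole share of the risk unless its boundary cannot be moved further inwards. When $N$ is one year and $\nu_B^N=c\mu$, the level $c$ is the annual exceedance probability. When $N$ is the lifetime of a structure, $B$ is a multivariate version of the design life level of Rootz\'en and Katz (2013).

The entrance measure is not monotone in $B$, but it has the following weaker property.

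\begin{lemma}\label{lem:comp}
Let $B$ and $B'$ have tail functions $u$ and $u'$, and let $A=\{u>u'\}$. Then
\[
\nu_B^N(A)-\nu_{B'}^N(A)\geq
\begin{cases}
\PR(X_1,\dots,X_N\in B\setminus B'), & N<\infty,\\
\PR(X_1\in B\setminus B',\ X_2\in B'\setminus B), & N=\infty.
\end{cases}
\]
\end{lemma}

To obtain strict inequalities we use a positivity condition. It holds, for example, when all finite-dimensional laws have positive Lebesgue densities.

\begin{assumption}\label{ass:pos}
For every $N$, the product measure $\PX^{\otimes N}$ is absolutely continuous with respect to the law of $(X_1,\dots,X_N)$.
\end{assumption}

\begin{theorem}\label{thm:horizon}
Let $N<\infty$.
\begin{itemize}
\item[$(i)$] For every $c>0$ there is a return set $B$ that is balanced at horizon $N$ and level $c$. If $cm\leq1$, then $\nu_B^N=c\mu$.
\item[$(ii)$] Any such $B$ contains every return set $B'$ with $\nu_{B'}^N\leq c'\mu$ for some $c'<c$. In particular, balanced sets increase with $c$ and are unique for all but countably many $c$.
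\item[$(iii)$] Under Assumption~\ref{ass:pos}, $B$ is unique for every $c$, and it is the largest return set with $\nu_B^N\leq c\mu$.
\end{itemize}
\end{theorem}

Both results are proved in Appendix~\ref{app:horizon}. Part $(iii)$ says that the complement of $B$ is the smallest starshaped design region that respects the risk allowed in every direction. This is the defining property of a quantile.

\subsection{Return sets with a prescribed mean waiting time}

At infinite horizon the entrance measure of a recurrent set has mass one, so the level no longer fixes the size of the set. The mean waiting time takes over this role.

\begin{assumption}\label{ass:mix}
$\sum_{\ell\geq1}\alpha(\ell)<\infty$.
\end{assumption}

\begin{theorem}\label{thm:mean}
Suppose that Assumptions~\ref{ass:pos} and~\ref{ass:mix} hold.
\begin{itemize}
\item[$(i)$] For every $T>1$ there is exactly one return set $B_T$ that is balanced at horizon $\infty$, at some level, and has $\EE\,\tau_{B_T}=T$. These sets decrease as $T$ increases.
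\item[$(ii)$] As $T\to\infty$,
\[
\sup_{x\geq0}\,\sup_A\,\bigl|\PR(\tau_{B_T}\leq xT,\ W_{\tau_{B_T}}\in A)-(1-e^{-x})\mu(A)\bigr|\to0 .
\]
\item[$(iii)$] If $\mu=\PW$, then $B_T$ satisfies \eqref{eq:goal} exactly for every $T>1$. It does so for all large $T$ if $m$ is bounded and, for each $j\geq1$,
\begin{equation}\label{eq:uac}
\operatorname*{ess\,sup}_w\ \PR(X_{-j}\in E\mid W_0=w)\to0\qquad\text{as }\PX(E)\to0 .
\end{equation}
\end{itemize}
\end{theorem}

Appendix~\ref{app:mean} contains the proof. By compactness, \eqref{eq:uac} holds when the conditional law of $X_{-j}$ is continuous in total variation as a function of $w\in\Sd$. Any solution of \eqref{eq:goal} is balanced at level one, so no return set other than $B_T$ can solve it. For independent observations and $T\geq\sup m$, the set $B_T$ is the marginal return set.

We call a family of return sets $(B_T)$ \emph{calibrated} if $\EE\,\tau_{B_T}/T\to1$ and $\nu_{B_T}^\infty\to\mu$ as $T\to\infty$. The sets of Theorem~\ref{thm:mean} are calibrated. The end of Appendix~\ref{app:mean} shows that calibrated families exist under Assumption~\ref{ass:mix} alone.

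\subsection{The directional extremal index}

Put $Z_t=W_t/U_t$, a vector with the direction of $X_t$ and a unit Pareto radius. We extend each function $h\geq0$ on $\Sd$ to $\RR^d$ by $h(rw)=rh(w)$ and $h(0)=0$. Then $X_t\in B[h/T]$ if and only if $h(Z_t)>T$, so $h$ acts as a gauge function on this scale.

\begin{assumption}\label{ass:tail}
\leavevmode
\begin{itemize}
\item[$(a)$] There are laws $\PR_w$, measurable in $w$, of a sequence $(\Xi_j)_{j\geq1}$ in $\RR^d$ such that, for every $k$ and every bounded continuous $\varphi$,
\[
\EE\left[\varphi\left(\frac{Z_{-1}}{\lVert Z_0\rVert},\dots,\frac{Z_{-k}}{\lVert Z_0\rVert}\right)\,\Big|\,W_0=w,\ U_0<v\right]\to\EE_w\,\varphi(\Xi_1,\dots,\Xi_k)
\]
in $\PW$-probability as $v\downarrow0$.
\item[$(b)$] $\lim_{k\to\infty}\lim_{\eps\downarrow0}\delta(k,\eps)=0$, where
\[
\delta(k,\eps)=\limsup_{T\to\infty}\PR\Bigl(\min_{k<j\leq\eps T}U_{-j}<1/T\,\Big|\,U_0<1/T\Bigr).
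\]
\end{itemize}
\end{assumption}

Part $(a)$ asks for the backward spectral tail process of Basrak and Segers (2009), conditionally on the current direction. Part $(b)$ is an anti-clustering condition of the usual kind. Both concern $(Z_t)$, so neither requires $X_t$ to be heavy-tailed. Define
\begin{equation}\label{eq:Phi}
\Phi h(w)=\EE_w\Bigl\{h(w)-\sup_{j\geq1}h(\Xi_j)\Bigr\}_+ .
\end{equation}
Over $T$ time steps, exceedances of $B[h/T]$ have directional intensity $h$ relative to $\PW$ in the limit, and those that start a cluster have intensity $\Phi h$.

\begin{theorem}\label{thm:index}
Suppose that Assumptions~\ref{ass:mix} and~\ref{ass:tail} hold.
\begin{itemize}
\item[$(i)$] The equation
\begin{equation}\label{eq:balance}
\Phi h=m
\end{equation}
has a smallest finite nonnegative solution $h_\mu$, and no other solution is integrable. The \emph{directional extremal index} $\theta_\mu=m/h_\mu$ takes values in $(0,1]$.
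\item[$(ii)$] The tail functions $u_T$ of every calibrated family satisfy
\[
T\,u_T\to m/\theta_\mu\qquad\text{in $\PW$-probability.}
\]
Conversely, if $h_\mu$ is integrable, the family $B[m/(T\theta_\mu)]$ is calibrated.
\item[$(iii)$] Let $b_T(w)=F^{-1}(1-1/T\mid w)$. Suppose that, for almost every $w$, there are $a_T(w)>0$ and $\xi(w)\in\RR$ with $\{b_{xT}(w)-b_T(w)\}/a_T(w)\to(x^{\xi(w)}-1)/\xi(w)$ for all $x>0$. Then every calibrated family satisfies
\begin{equation}\label{eq:radial}
\frac{r_{B_T}(w)-b_T(w)}{a_T(w)}\to\frac{\{\theta_\mu(w)/m(w)\}^{\xi(w)}-1}{\xi(w)}\qquad\text{in $\PW$-probability,}
\end{equation}
with the usual logarithm when $\xi(w)=0$.
\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{app:rates} and~\ref{app:index}. The condition in $(iii)$ is the directionwise domain of attraction condition of Papastathopoulos et al.\ (2023), and \eqref{eq:radial} with $\theta_\mu=1$ is their formula for the norming functions relative to $\mu$. Their extrapolation between return periods therefore survives serial dependence. The shape is unchanged and the scale is multiplied by $\theta_\mu^{\xi}$. When $\xi=0$, as in their radial exponential model, the only effect is to move the boundary inwards by $a_T(w)\log\{1/\theta_\mu(w)\}$.

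The classical extremal index is a property of the process alone. In general $\theta_\mu$ also depends on how risk is shared between directions.

\begin{proposition}\label{prop:turn}
Under Assumptions~\ref{ass:mix} and~\ref{ass:tail}, $\theta_\mu$ is the same for all $\mu$ equivalent to $\PW$ if and only if, for almost every $w$, every $\Xi_j$ is $\PR_w$-almost surely a nonnegative multiple of $w$. In that case $\theta_\mu(w)=\EE_w(1-\sup_j\lVert\Xi_j\rVert)_+$.
\end{proposition}

See Appendix~\ref{app:turn} for the proof.

\subsection{Examples}

\begin{example}[Storms that change direction]
Take any marginal law $\PX$ as above and $\gamma\in(0,1)$. Let the $W_t$ be independent with law $\PW$. Independently of them, let $U_t=U_{t-1}$ with probability $\gamma$, and let $U_t$ be a new uniform variable otherwise. Set $X_t=F^{-1}(1-U_t\mid W_t)W_t$.

Assumption~\ref{ass:pos} and \eqref{eq:uac} hold, $\alpha(\ell)\leq\gamma^\ell$ and $\delta(k,\eps)\leq\gamma^k+\eps$. The $\Xi_j$ are independent draws from $\PW$ for $j\leq L$ and vanish afterwards, where $\PR(L\geq j)=\gamma^j$. With $\kappa=\gamma/(1-\gamma)$, summing a geometric series gives
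\[
\Phi h(w)=\int_0^{h(w)}\frac{dv}{1+\kappa\,\PW(h>v)} .
\]
Let $\psi(s)=s+\kappa\int\min(s,m)\,d\PW$, which has derivative $1+\kappa\PW(m>s)$ almost everywhere. The substitution $v=\psi(s)$ shows that the integrable function $\psi(m)$ solves \eqref{eq:balance}. Hence
\[
\frac1{\theta_\mu(w)}=1+\frac{\gamma}{1-\gamma}\int\min\left\{1,\frac{m(w')}{m(w)}\right\}\PW(dw').
\]
For $\mu=\PW$ the index is the constant $1-\gamma$. For uniform $\mu$ it equals $1-\gamma$ in the most frequent directions and is close to one in very rare directions. By Lemma~\ref{lem:rate}, the entrance law of the marginal return set has a limiting density proportional to $\Phi m/m$ with respect to $\mu$, and this is constant only if $m$ is. Thus, unless $\PW$ is itself uniform, no relabelling of return periods makes the marginal isotropic sets calibrated.
\end{example}

\begin{example}[Gaussian dependence]
Let $(X_t)$ be a stationary Gaussian vector autoregression with nonsingular innovation covariance, possibly transformed to Laplace margins. Assumptions~\ref{ass:pos} and~\ref{ass:mix} hold. The maximal correlations $\varrho_j$ between $X_0$ and $X_{-j}$ are below one and summable, so $\delta(k,\eps)\leq\eps+\sum_{j>k}\varrho_j$. Gaussian hypercontractivity gives $\PR(X_0\in E,X_{-j}\in E')\leq\{\PX(E)\PX(E')\}^{1/(1+\varrho_j)}$, so Assumption~\ref{ass:tail} holds with $\Xi_j=0$. Hence $\theta_\mu=1$, and the marginal return sets are calibrated.
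\end{example}

\section{Statistical inference}\label{sec:inference}

\subsection{Estimation by deferred acceptance}

Suppose that we observe $n$ independent copies of a block $(X_1,\dots,X_N)$, such as $n$ years of data. The block need not be stationary, and its internal dependence is arbitrary. We assume only that each $R_t$ has no atoms.

Partition $\Sd$ into cells $C_1,\dots,C_J$, and choose integer quotas $k_j\geq1$, roughly proportional to $\mu(C_j)$, with $K=\sum_jk_j\leq n$. For thresholds $\rho\in[0,\infty]^J$, let
\[
B(\rho)=\bigcup_{j=1}^J\{rw:w\in C_j,\ r\geq\rho_j,\ r>0\}.
\]
A block that visits $B(\rho)$ is assigned to the cell of its first visit. The estimator is computed as follows.
\begin{enumerate}
\item Start with $\rho_j=\infty$ for all $j$.
\item Take the first cell $j$ that has $\rho_j>0$ and fewer than $k_j$ blocks. Lower $\rho_j$ until the cell gains a block, possibly from another cell, or until $\rho_j=0$.
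\item Repeat step 2 until there is no such cell. Return the thresholds $\hat\rho$ and the set $\hat B=B(\hat\rho)$.
\end{enumerate}
Each step reaches a new observation or sets a threshold to zero, so there are at most $nN+J$ steps. No declustering rule is needed. Any fixed increasing transformation along each ray can be applied to the data first, provided that the radii remain free of atoms.

\subsection{Finite-sample guarantees and consistency}

Below, $\nu_{\hat B}^N$ is computed for a new block, conditionally on the data. For a union of cells $A$, let $\hat k(A)$ be the number of blocks finally assigned to $A$.

\begin{theorem}\label{thm:est}
\leavevmode
\begin{itemize}
\item[$(i)$] There is a random variable $\beta\sim\mathrm{Beta}(K,n+1-K)$ such that $\nu_{\hat B}^N(\Sd)\leq\beta$, with equality whenever all quotas are filled.
\item[$(ii)$] Let $\eta\in(0,1)$ and $\Delta=J\log(4nN+2)+\log(8/\eta)$. With probability at least $1-\eta$, every union of cells $A$ satisfies
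\[
\bigl|\nu_{\hat B}^N(A)-\hat k(A)/n\bigr|\leq\bigl(2\sqrt{K\Delta}+4\Delta\bigr)/n .
\]
\item[$(iii)$] Let the blocks be independent stretches of a sequence as in Section~\ref{sec:theory} that satisfies Assumptions~\ref{ass:mix} and~\ref{ass:tail}. Take $F$ as known, and apply the algorithm to the $Z_t$. Suppose that, as $n\to\infty$,
\[
N\to\infty,\quad \frac Kn\to p\in(0,1),\quad\frac{J\log(nN)}n\to0,\quad\max_j\operatorname{diam}C_j\to0,\quad\sum_j\Bigl|\frac{k_j}K-\mu(C_j)\Bigr|\to0 .
\]
Put $T=-N/\log(1-p)$ and $\hat h=T/\hat\rho_j$ on $C_j$. Then $\mu(|\hat h/h_\mu-1|>\eps)\to0$ in probability, for every $\eps>0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:est}. By $(i)$, a new block enters $\hat B$ with probability at most $K/(n+1)$, whatever the dimension and the number of cells. The beta variable is the one that arises for the $K$th largest of $n$ univariate block maxima, so sharing the risk between directions does not weaken the guarantee on the total. Part $(iii)$ shows that $m/\hat h$ estimates $\theta_\mu$ without a model for the tail process. By Theorem~\ref{thm:index}, this one function gives the asymptotic correction at all higher return periods.

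\section{Discussion}\label{sec:discussion}

Under the conditions of Theorem~\ref{thm:mean}, a mean waiting time and a directional distribution determine a return set for dependent data, as they do for independent data. Under those of Theorem~\ref{thm:index}, its asymptotic form separates into two parts. The marginal law enters through the norming functions of the radial generalised Pareto limit, and serial dependence enters through \eqref{eq:balance}.

Three restrictions remain. First, time is discrete, and the bound \eqref{eq:lip} has no direct analogue for continuous paths. Second, the convergence in Theorem~\ref{thm:index} is in probability over directions, and we have not shown it to be uniform. Third, Theorem~\ref{thm:est}$(iii)$ takes the marginal law as known. The error from fitting and extrapolating a marginal model must be added to it, and is not studied here.

\section*{References}
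{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadi, M. and Saussol, B. (2011). Hitting and returning to rare events for all alpha-mixing processes. \emph{Stochastic Process. Appl.} 121.

Azevedo, E. M. and Leshno, J. D. (2016). A supply and demand framework for two-sided matching markets. \emph{J. Polit. Econ.} 124.

Basrak, B. and Segers, J. (2009). Regularly varying multivariate time series. \emph{Stochastic Process. Appl.} 119.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9.

Coles, S. G. and Walshaw, D. (1994). Directional modelling of extreme wind speeds. \emph{Appl. Statist.} 43.

Corveddu, A. (2026). Spectral measure and tail process for multivariate dynamical extremes. arXiv:2610.16999.

Davis, R. A. and Hsing, T. (1995). Point process and partial sum convergence for weakly dependent random variables with infinite variance. \emph{Ann. Probab.} 23.

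Forristall, G. Z. (2004). On the use of directional wave criteria. \emph{J. Waterw. Port Coast. Ocean Eng.} 130.

Forster, C. and Oesting, M. (2026). Asymptotic behavior of spatio-temporal point processes of exceedances. arXiv:2604.11691.

Fraser, D. A. S. (1951). Sequentially determined statistically equivalent blocks. \emph{Ann. Math. Statist.} 22.

Gale, D. and Shapley, L. S. (1962). College admissions and the stability of marriage. \emph{Amer. Math. Monthly} 69.

Gross, R. (2019). A conformal Skorokhod embedding. \emph{Electron. Commun. Probab.} 24.

Leadbetter, M. R. (1983). Extremes and local dependence in stationary sequences. \emph{Z. Wahrsch. Verw. Gebiete} 65.

Loynes, R. M. (1970). Stopping times on Brownian motion: some properties of Root's construction. \emph{Z. Wahrsch. Verw. Gebiete} 16.

Mackay, E., de Hauteclocque, G., Vanem, E. and Jonathan, P. (2021). The effect of serial correlation in environmental conditions on estimates of extreme events. \emph{Ocean Eng.} 242.

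Nandagopalan, S. (1994). On the multivariate extremal index. \emph{J. Res. Natl. Inst. Stand. Technol.} 99.

O'Brien, G. L. (1987). Extreme values for stationary and Markov sequences. \emph{Ann. Probab.} 15.

Papastathopoulos, I., De Monte, L., Campbell, R. and Rue, H. (2023). Statistical inference for radial generalised Pareto distributions and return sets in geometric extremes. arXiv:2310.06130.

Robinson, M. E. and Tawn, J. A. (1997). Statistics for extreme sea currents. \emph{Appl. Statist.} 46.

Rootz\'en, H. and Katz, R. W. (2013). Design life level: quantifying risk in a changing climate. \emph{Water Resour. Res.} 49.
\par}

\appendix
\section{Proofs}

\subsection{Proofs of Lemma~\ref{lem:comp} and Theorem~\ref{thm:horizon}}\label{app:horizon}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Suppose that $B'$ is first entered at a time $t\leq N$, with $W_t\in A$. Then $X_t\in B$, so $\tau_B\leq t$. If $W_{\tau_B}\notin A$, then $X_{\tau_B}\in B'$, which forces $\tau_B=t$ and contradicts $W_t\in A$. The event defining $\nu_{B'}^N(A)$ is therefore contained in the event defining $\nu_B^N(A)$. In each case, the event displayed in the lemma lies in their difference.
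\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
$(i)$ For a tail function $u$, the measure
\[
\sum_{t=1}^N\PR\{\tau_{B[u]}\geq t,\ (U_t,W_t)\in\cdot\,\}
\]
has a density $g_u(v,w)\in[1,N]$ with respect to $dv\,\PW(dw)$. The lower bound comes from the term $t=1$. The density decreases when $u$ increases, and the $L^1$ distance between $g_u$ and $g_{u'}$ is at most $N^2\lVert u-u'\rVert_1$. The density of $\nu_{B[u]}^N$ with respect to $\PW$ is $\int_0^{u(w)}g_u(v,w)\,dv$.

Put $u_0=0$ and
\[
u_{i+1}(w)=\max\Bigl\{a\in[0,1]:\int_0^ag_{u_i}(v,w)\,dv\leq c\,m(w)\Bigr\}.
\]
By induction the $u_i$ increase, say to $u$. We have $\int_0^{u_{i+1}}g_{u_i}\,dv\leq cm$, with equality wherever $u<1$. The left side converges in $L^1(\PW)$ to $\int_0^ug_u\,dv$, so $B[u]$ is balanced. In a saturated direction the entrance density is at least one, which gives the second claim.

$(ii)$ Let $A=\{u'>u\}$. These directions are unsaturated for $B$, so Lemma~\ref{lem:comp} gives
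\begin{equation}\label{eq:nest}
\PR(X_1,\dots,X_N\in B'\setminus B)\leq\nu_{B'}^N(A)-\nu_B^N(A)\leq(c'-c)\mu(A).
\end{equation}
If $c'<c$, then $\mu(A)=0$. Now choose one balanced set for each level. Its probability is a monotone function of the level. Any balanced set at level $c$ lies between the chosen sets at lower and higher levels, so it is unique when this function is continuous at $c$.

$(iii)$ With $c'=c$, \eqref{eq:nest} and Assumption~\ref{ass:pos} give $\PX(B'\setminus B)=0$.
\end{proof}

\subsection{Waiting times of mixing sequences}

The exponential approximation below is standard (Leadbetter 1983, Abadi and Saussol 2011). We prove it in the form needed, with the mean and the direction included.

\begin{lemma}\label{lem:mix}
Suppose that Assumption~\ref{ass:mix} holds.
\begin{itemize}
\item[$(i)$] For every $\pi>0$, $\sup\{\EE\,\tau_B:\PX(B)\geq\pi\}<\infty$.
\item[$(ii)$] Along any sequence of sets with $0<\PX(B)\to0$, we have $\EE\,\tau_B\to\infty$ and
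\[
\sup_{N}\sup_A\bigl|\nu_B^N(A)-(1-e^{-N/\EE\tau_B})\,\nu_B^\infty(A)\bigr|\to0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $q(k)=\PR(\tau_B>k)$. Looking only at times $\ell,2\ell,\dots,k\ell$ gives $q(k\ell)\leq(1-\pi)^k+k\alpha(\ell)$. Thus $q(k)\to0$ uniformly over $\PX(B)\geq\pi$. Omitting the middle third of $\{1,\dots,3k\}$ gives $q(3k)\leq q(k)^2+\alpha(k)$. If $q(k_0)\leq1/6$, the partial sums $S_M=\sum_{j=3k_0}^{3M+2}q(j)$ satisfy
\[
S_M\leq3\sum_{k=k_0}^Mq(3k)\leq\tfrac12\{2k_0q(k_0)+S_M\}+3\sum_\ell\alpha(\ell).
\]
Hence
\begin{equation}\label{eq:ui}
\sum_{j\geq3k_0}q(j)\leq2k_0q(k_0)+6\sum_\ell\alpha(\ell),
\end{equation}
which proves $(i)$.

For $(ii)$, let $\pi=\PX(B)$ and $\zeta=\inf_\ell\{2\ell\pi+\alpha(\ell)\}$, so that $\zeta\to0$. Removing the last $\ell$ constraints from $\{\tau_B>s\}$ shows that
\[
|\PR(\{\tau_B>s\}\cap E)-q(s)\PR(E)|\leq\zeta,\qquad E\in\sigma(X_t:t>s).
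\]
Take for $E$ the event that there is no exceedance at times $s+1,\dots,s+t$, and then the event that the first exceedance after $s$ has direction in $A$. This gives
\begin{equation}\label{eq:memory}
|q(s+t)-q(s)q(t)|\leq\zeta,\qquad|\nu_B^s(A)-\{1-q(s)\}\nu_B^\infty(A)|\leq\zeta .
\end{equation}
Let $t_B=\min\{t:q(t)\leq e^{-1}\}$. The jumps of $q$ are at most $\pi$, so $t_B\to\infty$ and $q(t_B)\to e^{-1}$. The first bound in \eqref{eq:memory} gives $q(\lfloor xt_B\rfloor)\to e^{-x}$ for rational $x$, and hence uniformly in $x\geq0$. By \eqref{eq:ui} with $k_0=\lfloor xt_B\rfloor$ and $x$ large, $\EE\,\tau_B/t_B\to1$. The second bound in \eqref{eq:memory} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

Balance is preserved under limits, in the following sense. Suppose that the tail functions of a sequence of balanced sets converge in $L^1$ to $u$, their levels to $c$, and their entrance measures to $\nu$. Along a subsequence, the tail functions and the entrance densities converge almost everywhere. Hence $\nu\leq c\mu$, with equality on $\{u<1\}$.

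\textit{Step 1: finite horizon and prescribed probability.} Fix $N<\infty$. The balanced set of Theorem~\ref{thm:horizon} increases with $c$. Its left and right limits at $c$ are balanced at level $c$, by \eqref{eq:lip} and the observation above. By uniqueness, $\PX(B)$ is continuous in $c$. It tends to zero as $c\to0$, because $\PX(B)\leq c$. It tends to one as $c\to\infty$, because $c\mu(u<1)\leq1$. So for each $\pi\in(0,1)$ there is a set $B^N$, balanced at horizon $N$, with $\PX(B^N)=\pi$. Denote its tail function and level by $u_N$ and $c_N$.

\textit{Step 2: infinite horizon.} Since $\PW(u_N<1)\geq1-\pi$, the numbers $\mu(u_N<1)$ are bounded away from zero, and the $c_N$ are bounded. Restrict to a subsequence along which $c_N\to c$. By Lemma~\ref{lem:mix}$(i)$, there is $C$ with $\PR(\tau_B>k)\leq C/k$ whenever $\PX(B)=\pi$. For $A=\{u_N>u_M\}$, Lemma~\ref{lem:comp} gives
\[
\PR(X_1\in B^N\setminus B^M,\ X_2\in B^M\setminus B^N)\leq\nu_{B^N}^\infty(A)-\nu_{B^M}^\infty(A)\leq(c_N-c_M)\mu(A)+C/N .
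\]
The right side tends to zero as $N,M\to\infty$. By Assumption~\ref{ass:pos},
\[
\PX(B^N\setminus B^M)\,\PX(B^M\setminus B^N)\to0 .
\]
The two factors are equal, since both sets have probability $\pi$. Hence $(u_N)$ is Cauchy in $L^1$, with limit $u$ say. For $k\leq N$, \eqref{eq:lip} gives
\[
\sup_A|\nu_{B^N}^N(A)-\nu_{B[u]}^\infty(A)|\leq k\lVert u_N-u\rVert_1+2C/k .
\]
Thus $B[u]$ has probability $\pi$ and is balanced at horizon $\infty$ and level $c$. Its entrance measure has mass one, so $c\geq1$.

\textit{Step 3: ordering.} Let $B$ and $B'$ be balanced at horizon $\infty$, with levels $c\leq c'$. For $A=\{u>u'\}$ we have $\nu_B^\infty(A)-\nu_{B'}^\infty(A)\leq(c-c')\mu(A)\leq0$. By Lemma~\ref{lem:comp} and Assumption~\ref{ass:pos}, one of the two sets contains the other. There is therefore exactly one balanced set for each $\pi\in(0,1)$, and these sets increase with $\pi$.

Their mean waiting time is finite. It is strictly decreasing in $\pi$, because $X_1$ lies between two distinct sets with positive probability. The waiting times are monotone in $\pi$ and continuous in probability, so their mean is continuous by dominated convergence. It tends to one as $\pi\to1$ and to infinity as $\pi\to0$. This proves $(i)$.

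\textit{Step 4: the entrance law.} As $T\to\infty$ we have $\PX(B_T)\to0$, so the saturated directions have $\PW$-measure, and hence $\mu$-measure, tending to zero. Since $1\leq c\leq1/\mu(u<1)$, the level tends to one. Then $\nu_{B_T}^\infty\leq c\mu$ gives $\nu_{B_T}^\infty\to\mu$, and $(ii)$ follows from Lemma~\ref{lem:mix}$(ii)$.

For $(iii)$ it suffices to show that $\nu_{B_T}^\infty\geq\mu$, since both are probability measures. This holds on unsaturated directions because $c\geq1$. In a saturated direction $w$, stationarity shows that the entrance density is
\[
1+\sum_{t\geq1}\PR(X_{-1},\dots,X_{-t}\notin B_T\mid W_0=w).
\]
This is at least one, which settles the case $m=1$. Under \eqref{eq:uac}, each term tends to one uniformly in $w$, so the density eventually exceeds $\sup m$. \qed

\medskip
Without Assumption~\ref{ass:pos}, take any set balanced at horizon $N=\lceil T\rceil$ and level $1-e^{-1}$. Then $\PR(\tau_B>N)\geq e^{-1}$, so $\PX(B)\to0$ by Lemma~\ref{lem:mix}$(i)$, and $\nu_B^N\to(1-e^{-1})\mu$. By Lemma~\ref{lem:mix}$(ii)$, this family is calibrated.

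\subsection{Limiting entrance rates}\label{app:rates}

The next lemma is a directional version of the extremal index formulae of O'Brien (1987) and Basrak and Segers (2009). Write $\lambda(h)=\int\Phi h\,d\PW$, and note that $\Phi(ah)=a\Phi h$ for $a>0$.

\begin{lemma}\label{lem:rate}
Suppose that Assumptions~\ref{ass:mix} and~\ref{ass:tail} hold. On nonnegative integrable functions, $\lambda$ is nondecreasing and $|\lambda(h)-\lambda(h')|\leq\lVert h-h'\rVert_1$. If $0<\lVert h\rVert_1<\infty$, then $\lambda(h)>0$ and, as $T\to\infty$,
\[
T/\EE\,\tau_{B[h/T]}\to\lambda(h),\qquad\nu_{B[h/T]}^\infty\to\frac{\Phi h}{\lambda(h)}\,\PW .
\]
\end{lemma}

\begin{proof}
\textit{Step 1: finitely many lags.} We claim that, for integrable $h,h'\geq0$ and a finite set $I$ of positive integers,
\begin{equation}\label{eq:lags}
T\,\PR\Bigl\{h(Z_0)>T,\ \max_{j\in I}h'(Z_{-j})\leq T\,\Big|\,W_0=w\Bigr\}\to\EE_w\Bigl\{h(w)-\max_{j\in I}h'(\Xi_j)\Bigr\}_+
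\end{equation}
in $L^1(\PW)$. First let $h$ and $h'$ be continuous. Any sequence $T\to\infty$ has a subsequence along which, for almost every $w$ and every rational $x>0$, the conditional laws in Assumption~\ref{ass:tail}$(a)$ with $v=x/T$ converge weakly. Since $U_0$ is uniform given $W_0$, the conditional law of $(TU_0,(Z_{-j}/\lVert Z_0\rVert)_{j\in I})$, multiplied by $T$, then converges on bounded ranges of the first coordinate to the product of Lebesgue measure and the law of $(\Xi_j)_{j\in I}$. The event in \eqref{eq:lags} is
\[
\max_{j\in I}h'(Z_{-j}/\lVert Z_0\rVert)\leq TU_0<h(w),
\]
and its boundary is null for the limit. Bounded convergence gives \eqref{eq:lags}.

Take $h$ equal to a constant $a$ on $\Sd$ and $I=\{j\}$. Since $T\,\PR\{h'(Z_{-j})>T\}\leq\lVert h'\rVert_1$, we get $\int\EE_w\min\{a,h'(\Xi_j)\}\,\PW(dw)\leq\lVert h'\rVert_1$. Letting $a\to\infty$,
\begin{equation}\label{eq:dom}
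\int\EE_w\,h'(\Xi_j)\,\PW(dw)\leq\lVert h'\rVert_1 .
\end{equation}
This is an inequality between two measures on $\Sd$, so it extends to all Borel $h'\geq0$. In particular, changing $h$ on a null set changes $\Phi h$ only on a null set. By \eqref{eq:dom} and a union bound, both sides of \eqref{eq:lags} are Lipschitz in $(h,h')$ for the $L^1$ norms, uniformly in $T$. The claim follows by approximation.

\textit{Step 2: short horizons.} With $B=B[h/T]$ and $N=\lfloor\eps T\rfloor$, we show that
\begin{equation}\label{eq:short}
\lim_{\eps\downarrow0}\limsup_{T\to\infty}\sup_A\Bigl|\eps^{-1}\nu_B^N(A)-\int_A\Phi h\,d\PW\Bigr|=0 .
\end{equation}
By stationarity,
\[
\nu_B^N(A)=\sum_{t=0}^{N-1}\PR(X_0\in B,\ W_0\in A,\ X_{-1},\dots,X_{-t}\notin B).
\]
Suppose that $h\leq M$ on $\Sd$, and let $\Phi_kh$ be \eqref{eq:Phi} with the supremum restricted to $j\leq k$. The terms with $t<k$ total at most $kM/T$. Every other term differs from the term $t=k$ by at most
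\[
\PR\Bigl(U_0<M/T,\ \min_{k<j\leq\eps T}U_{-j}<M/T\Bigr)\leq\frac MT\{\delta(k,M\eps)+o(1)\}.
\]
By \eqref{eq:lags}, the upper limit in \eqref{eq:short} is at most $M\delta(k,M\eps)+\lVert\Phi_kh-\Phi h\rVert_1$. Let $\eps\downarrow0$ and then $k\to\infty$.

For integrable $h$, truncate at $M$ on $\Sd$. By \eqref{eq:lip}, this changes $\eps^{-1}\nu_B^N$ by at most $\lVert(h-M)_+\rVert_1$. Also $\Phi\{\min(h,M)\}\to\Phi h$ in $L^1$, by dominated convergence. This proves \eqref{eq:short}. Taking $A=\Sd$ gives the monotonicity and the Lipschitz bound for $\lambda$.

\textit{Step 3: positivity.} For each $T$, let $E_t\subset\{U_t<1/T\}$ be the time shifts of an event $E_0$, and suppose that $T\,\PR(E_0)\to e_0$. The events $E_t\cap\{\min_{k<j\leq\eps T}U_{t-j}\geq1/T\}$ are disjoint as $t$ runs through the multiples of $k+1$ in $[1,\eps T]$. Therefore
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\eps^{-1}\PR\Bigl(\bigcup_{1\leq t\leq\eps T}E_t\Bigr)\geq\frac{e_0-\delta(k,\eps)}{k+1}.
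\end{equation}
With $E_t=\{U_t<1/T,\ W_t\in D\}$, this and \eqref{eq:short} show that $\lambda(\ind_D)>0$ whenever $\PW(D)>0$. By monotonicity and homogeneity, $\lambda(h)>0$ whenever $\lVert h\rVert_1>0$.

\textit{Step 4: conclusion.} Lemma~\ref{lem:mix}$(ii)$ gives $\nu_B^N=(1-e^{-\eps T/\EE\tau_B})\nu_B^\infty+o(1)$. By \eqref{eq:short} with $A=\Sd$, every limit point $y\in[0,\infty]$ of $T/\EE\,\tau_B$ satisfies $\lim_{\eps\downarrow0}(1-e^{-\eps y})/\eps=\lambda(h)$, so $y=\lambda(h)$. Then \eqref{eq:short} gives the limit of $\nu_B^\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:index}}\label{app:index}

\textit{Step 1: a solution.} Put $h_0=0$ and, for $w\in\Sd$,
\[
G_i(a,w)=\EE_w\Bigl\{a-\sup_jh_i(\Xi_j)\Bigr\}_+,\qquad h_{i+1}(w)=\max\{a\in[0,i+1]:G_i(a,w)\leq m(w)\}.
\]
The function $G_i(\cdot,w)$ is continuous, nondecreasing, and strictly increasing where it is positive. By induction the $h_i$ increase, say to $h_\mu$. Since $h_i\leq h_{i+1}$, we have $\Phi h_i\leq m$ and $\lambda(h_i)\leq1$.

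Let $D=\{h_\mu=\infty\}$. For $a>0$, the functions $\min(h_i,a)\ind_D$ converge in $L^1$ to $a\ind_D$, so Lemma~\ref{lem:rate} gives $a\lambda(\ind_D)\leq1$. As $a$ is arbitrary, $\lambda(\ind_D)=0$, and hence $\PW(D)=0$. For $w\notin D$ and all large $i$, we have $G_i\{h_{i+1}(w),w\}=m(w)$. Moreover $\sup_jh_i(\Xi_j)$ increases to $\sup_jh_\mu(\Xi_j)$. Dominated convergence gives
\begin{equation}\label{eq:approx}
\Phi h_\mu=m\qquad\text{and}\qquad\lVert\Phi h_i-m\rVert_1\to0 .
\end{equation}
Since $\Phi h_\mu\leq h_\mu$, we have $\theta_\mu\in(0,1]$.

Let $h$ be any finite solution. If $h_i\leq h$, then $G_i\{h(w),w\}\geq m(w)>0$, and strict monotonicity gives $h_{i+1}\leq h$. Thus $h_\mu$ is the smallest solution.

\textit{Step 2: comparison sets.} Fix $a,x>0$ and let $N/T\to x$. By Lemmas~\ref{lem:mix}$(ii)$ and~\ref{lem:rate}, for $i\geq1$,
\[
\nu_{B[ah_i/T]}^N\to\bigl\{1-e^{-ax\lambda(h_i)}\bigr\}\frac{\Phi h_i}{\lambda(h_i)}\,\PW .
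\]
By \eqref{eq:approx}, there are numbers $\eps_i\to0$ such that
\begin{equation}\label{eq:barrier}
\limsup_{T\to\infty}\sup_A\bigl|\nu_{B[ah_i/T]}^N(A)-(1-e^{-ax})\mu(A)\bigr|\leq\eps_i .
\end{equation}

\textit{Step 3: convergence.} Let $(B_T)$ be calibrated and take $N=\lfloor T\rfloor$. Lemma~\ref{lem:mix} gives $\PX(B_T)\to0$ and $\nu_{B_T}^N\to(1-e^{-1})\mu$. For $a>1$ and $A_T=\{Tu_T>ah_i\}$, Lemma~\ref{lem:comp} and \eqref{eq:barrier} give
\[
(1-e^{-1})\mu(A_T)\geq(1-e^{-a})\mu(A_T)-\eps_i-o(1).
\]
For $a<1$ and $A_T=\{Tu_T<ah_i\}$, they give
\[
(1-e^{-a})\mu(A_T)\geq(1-e^{-1})\mu(A_T)-\eps_i-o(1).
\]
In both cases $\limsup_T\mu(A_T)\leq\eps_i/|e^{-1}-e^{-a}|$. Since $h_i\to h_\mu\in(0,\infty)$ almost everywhere, letting $i\to\infty$ and then $a\to1$ shows that $Tu_T\to h_\mu$ in $\mu$-probability, and hence in $\PW$-probability.

If $h$ is an integrable solution of \eqref{eq:balance}, then $\lambda(h)=1$, and Lemma~\ref{lem:rate} shows that $B[h/T]$ is calibrated. The convergence just proved forces $h=h_\mu$. This completes $(i)$ and $(ii)$.

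\textit{Step 4: radial functions.} Fix $a>1$. On a set of directions with probability tending to one, $h_\mu/a<Tu_T<ah_\mu<T$, and there
\[
b_{T/\{ah_\mu(w)\}}(w)\leq r_{B_T}(w)\leq b_{aT/h_\mu(w)}(w).
\]
Subtract $b_T(w)$, divide by $a_T(w)$, and let $T\to\infty$ and then $a\downarrow1$. This gives \eqref{eq:radial}. \qed

\subsection{Proof of Proposition~\ref{prop:turn}}\label{app:turn}

If every $\Xi_j$ is a nonnegative multiple of $w$, then $\Phi h(w)=h(w)\,\EE_w(1-\sup_j\lVert\Xi_j\rVert)_+$, and the formula follows.

Conversely, suppose that $\theta_\mu=\theta$ for all $\mu$. For bounded positive $h$, choose $m$ proportional to $\theta h$. Then $h_\mu$ is proportional to $h$, so $\Phi h=\theta h$. By continuity, $\lambda(h)=\int\theta h\,d\PW$ for all bounded $h\geq0$.

Take $h=\ind_D$ and $h'=1-\ind_D$ on $\Sd$. By \eqref{eq:short} and inclusion--exclusion, the probability that both $B[h/T]$ and $B[h'/T]$ are entered by time $\eps T$ has upper limit
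\[
\eps\{\lambda(h)+\lambda(h')-\lambda(h+h')\}+o(\eps)=o(\eps).
\]
Fix $j$ and let $E_t=\{h(Z_t)>T,\ h'(Z_{t-j})>T\}$. For $j<t\leq\eps T$ this event implies that both sets are entered, and the times $t\leq j$ contribute $O(1/T)$. By \eqref{eq:lags},
\[
T\,\PR(E_0)\to e_0=\int_D\EE_w\min\{1,h'(\Xi_j)\}\,\PW(dw).
\]
Now \eqref{eq:lower} forces $e_0=0$. So for almost every $w\in D$, the vector $\Xi_j$ almost surely vanishes or has direction in $D$. Letting $D$ run through a countable base of $\Sd$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}

Lowering $\rho_j$ can only move blocks into cell $j$. Radii from different blocks are almost surely distinct, so blocks move one at a time and no quota is ever exceeded. At termination, every cell with $\hat\rho_j>0$ has exactly $k_j$ blocks.

$(i)$ Let $P(\rho)$ be the probability that a block visits $B(\rho)$. This function is continuous on $[0,\infty]^J$, since the radii have no atoms. Call a block \emph{caught} once it visits the current set. A caught block remains caught. View the thresholds as moving continuously. If the algorithm stops before the $K$th catch, prolong it by lowering all thresholds to zero, one after another. Let $P_i$ be the value of $P(\rho)$ at the $i$th catch, with $P_0=0$.

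We claim that, given the labels and values of the first $i$ blocks caught, the other $n-i$ blocks are independent copies conditioned not to visit the current set. This is clear for $i=0$. Suppose that it holds for some $i<K$. Until the next catch, the thresholds follow a path determined by the caught blocks alone, because the other blocks do not affect the counts. Along this path, continued as if the other blocks were absent, $P(\rho)$ increases continuously from $P_i$ to one. By the probability integral transform, the values of $P(\rho)$ at which the remaining blocks would be caught are independent and uniform on $(P_i,1)$. Their minimum is $P_{i+1}$. Conditioning on the block that attains it tells us only that the others have not yet been caught, which proves the claim for $i+1$.

Thus $P_1,\dots,P_K$ are distributed as the first $K$ order statistics of $n$ uniform variables, and $\beta=P_K$ has the stated law. The number of caught blocks is the sum of the counts, so all quotas are filled exactly when $K$ blocks are caught. The algorithm stops at that moment if it has not stopped earlier.

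$(ii)$ We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al.\ 2005, Theorem 5.1). Suppose that a class of events picks out at most $S$ subsets of any $2n$ points, and let $e^2=4\{\log S+\log(8/\eta)\}/n$. Then, with probability at least $1-\eta$, the true and empirical probabilities $Q$ and $Q_n$ of every event in the class satisfy $Q-Q_n\leq e\sqrt Q$ and $Q_n-Q\leq e\sqrt{Q_n}$. These imply $|Q-Q_n|\leq e\sqrt{Q_n}+e^2$.

Apply this to the events that a block first enters $B(\rho)$ through a union of cells $A$. On $2n$ blocks, each threshold has at most $2nN+1$ distinct effects, and there are $2^J$ choices of $A$. So $S=(4nN+2)^J$ will do. At $\rho=\hat\rho$ we have $Q_n=\hat k(A)/n\leq K/n$, and the bound follows.

$(iii)$ Here $\hat B=B[\hat h/T]$ and $N/T=-\log(1-p)$. By $(ii)$ and the conditions on the quotas, uniformly over unions of cells,
\begin{equation}\label{eq:emp}
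\nu_{\hat B}^N(A)\leq p\,\mu(A)+o_P(1),
\end{equation}
and the reverse inequality holds in the same sense when $\hat h$ is finite on $A$.

Fix $i$, and let $g_n$ be the $\PW$-average of $h_i$ on each cell. Then $g_n\leq i$, and $\lVert g_n-h_i\rVert_1\to0$ because the diameters of the cells tend to zero. By \eqref{eq:lip}, the bound \eqref{eq:barrier} holds with $g_n$ in place of $h_i$. Its constant $1-e^{-ax}$ is now $p_a=1-(1-p)^a$.

For $a>1$, the set $A=\{\hat h>ag_n\}$ is a union of cells, so Lemma~\ref{lem:comp} and \eqref{eq:emp} give $(p_a-p)\mu(A)\leq\eps_i+o_P(1)$. For $a<1$, $\hat h$ is finite on $A=\{\hat h<ag_n\}$, and in the same way $(p-p_a)\mu(A)\leq\eps_i+o_P(1)$. Letting $i\to\infty$ and then $a\to1$ completes the proof. \qed

\end{document}
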